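# Hiding a planted tree under cover traffic

Claude

*Autonomous unpublished manuscript*

## Abstract

Massoulié, Stephan and Towsley showed that a connected graph planted in $\mathcal G(n,\lambda/n)$ can be detected once it has $\omega(\sqrt n)$ nodes, even if $\lambda$ is unknown. We determine how much of this guarantee survives when the attackers may add further edges, chosen independently of the random graph. The monitor knows that $\lambda\in[a,b]$ and must detect every added graph that has a component with at least $K$ nodes.

For $b>1$ and $0<b-a<1$, we prove that the threshold for $K$ is $n^\alpha$ up to polylogarithmic factors, where
$$\alpha=\frac{\ln b-\ln(b-a)}{\ln b-2\ln(b-a)}\in\left(\tfrac12,1\right).$$
Below the threshold, an explicit attack contains a path on $K$ nodes and leaves the observed graph within $o(1)$ of $\mathcal G(n,b/n)$ in total variation. Above it, one polynomial-time test detects every attack. For $b-a>1$ the threshold is linear in $n$, and we find its constant.

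As a consequence, for all fixed $\lambda,\delta>0$, there are two random graphs that become indistinguishable when $\mathcal G(n,\lambda/n)$ is superimposed. With high probability, the first has only components of size $O(\ln n)$ and the second contains a path on $n^{1-\delta}$ nodes.

## 1. Introduction

This paper studies how large a connected structure can be added to a sparse random graph without being noticed. Massoulié, Stephan and Towsley [MST19] introduced the question as a model of communication security. Ordinary traffic forms an Erdős–Rényi graph of average degree $\lambda$, and $K$ attackers superimpose a connected graph in order to coordinate. Their most general positive result is a square-root law: any such attack is detectable when $K\gg\sqrt n$, by a test that does not need to know $\lambda$. For $\lambda>1$, a planted path shows that this is optimal.

One reason to revisit this law is that it assumes the attackers use no links outside their connected structure. If the monitor is unsure of $\lambda$, they can also generate *cover traffic*, whose only purpose is to make the result resemble a denser Erdős–Rényi graph. Uniformly random cover of average degree below 1 gives them nothing beyond $\sqrt n$, since it merely changes $\lambda$. Cover with a carefully chosen structure might do better.

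A second reason is a basic question about noisy networks. Suppose that the union of an unknown graph with independent Erdős–Rényi noise looks like an Erdős–Rényi graph. If the excess average degree is below 1, must the unknown graph have small components?

We answer both questions. When $\lambda$ is known to lie in $[a,b]$, with $b>1$ and $0<b-a<1$, cover traffic raises the threshold from $\sqrt n$ to $n^\alpha$, up to polylogarithmic factors. For example, $[a,b]=[3/2,2]$ gives $\alpha=2/3$, and every exponent in $(1/2,1)$ occurs. The attack is obtained by planting a *negative* number of short paths in the cover traffic. The matching test counts signed paths and runs in polynomial time.

Section 2 discusses earlier work, and Section 3 gives the model and the results. Section 4 presents two general tools. Sections 5 and 6 derive the lower and upper bounds from lemmas proved in the Appendix.

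## 2. Related work

The closest work is [MST19]. To our knowledge, its $\sqrt n$ bound was the best lower bound for our problem when $b>1$ and $b-a<1$. Detection of general planted subgraphs is studied in [EH25a]. Chen and Li [CL26] derive statistical indistinguishability after noise from low-degree indistinguishability, for planted graphs of small treewidth in $\mathcal G(n,c/n)$. Their hypothesis forces the planted graph to have $o(\sqrt n)$ edges.

Several papers remove the signal carried by the number of edges. This is done for dense subgraphs with unknown background density in [AV14], and for perfect matchings and spanning trees in [AALRS26]. Our attack cancels the signals of all path counts up to logarithmic length at once. Matching subgraph counts was used by Klusowski and Wu [KW20] to prove lower bounds for estimating the number of components from a sampled subgraph.

Monotone adversaries can shift thresholds in block models [MPW16] and in planted subgraph detection [EH25b]. Those adversaries see the graph and can delete edges, whereas ours can do neither. In covert communication, the square-root law of [BGT13] can become a linear law when the noise level is uncertain [LBWW15]. Here such uncertainty leads to intermediate powers of $n$.

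Self-avoiding path counts were used for community detection in [Mas14] and [HS17]. The latter evaluates them by colour coding [AYZ95], which we use in the balanced form of [AG10]. The norm of Section 4 is the classical Bargmann–Fock norm [Bar61]. The density of our cover traffic is a hard-core partition function at negative fugacity, an object studied in [SS05].

## 3. Model and main results

The monitor knows $0<a<b$ and observes a graph $G$ on $[n]$. The two hypotheses are as follows.

- $H_0$: $G\sim\mathcal G(n,\lambda/n)$ for some $\lambda\in[a,b]$.
- $H_1$: $G=G_0\cup\Gamma$, where $G_0\sim\mathcal G(n,\lambda/n)$ for some $\lambda\in[a,b]$, and the *attack* $\Gamma$ is any graph on $[n]$ containing a tree on $K$ nodes. The attack may be random, but it is independent of $G_0$.

**Definition 1.** Detection is **easy** if some randomized polynomial-time test has worst-case error probability $o(1)$ under both hypotheses. It is **impossible** if, for every test, the two worst-case error probabilities sum to at least $1-o(1)$.

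Write $\varepsilon=b-a$. Table 1 summarizes the results.

| Regime | Threshold for $K$ |
|---|---|
| $b<1$ | $\Theta(\ln n)$ |
| $b>1$ and $\varepsilon<1$ | $n^{\alpha}$, up to polylogarithmic factors |
| $\varepsilon>1$ | $(\zeta+o(1))n$, where $\zeta>0$ solves $1-\zeta=e^{-\varepsilon\zeta}$ |

*Table 1: Detection is impossible below the threshold and easy above it.*

**Theorem 2 (Main result).** *Fix $b>1$ and $\varepsilon_0<1$. Let $\varepsilon=b-a\in[n^{-1/4},\varepsilon_0]$, possibly depending on $n$, and set*
$$K_*=n^\alpha,\qquad \alpha=\frac{\ln(b/\varepsilon)}{\ln(b/\varepsilon^2)}.$$

1. *There is a random graph $\Gamma$, which can be sampled in expected polynomial time, with the following properties. With high probability it has at most $\varepsilon n$ edges and contains a path on at least $K_*/\ln^8n$ nodes. Its union with an independent $\mathcal G(n,a/n)$ is at total variation distance $o(1)$ from $\mathcal G(n,b/n)$. Hence detection is impossible for $K\le K_*/\ln^8 n$.*
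2. *Detection is easy for $K\ge K_*\ln^5n$.*

The attack may be relabelled uniformly at random, as in [MST19], while the test works for every placement. The theorem allows $a<1$, so the ordinary traffic may be subcritical. It also allows cover traffic that touches only $o(n)$ nodes: for $\varepsilon=1/\ln n$, it hides a path on $\sqrt n\,\exp(\Omega(\ln n/\ln\ln n))$ nodes.

For a connected attack, [MST19] estimate its size with error $O(\sqrt n)$. No comparable estimate exists for the largest component of a general attack, even when $\lambda$ is known.

**Corollary 3.** *Fix $\lambda,\delta>0$ and let $G_0\sim\mathcal G(n,\lambda/n)$. There are random graphs $\Gamma_0,\Gamma_1$, independent of $G_0$, such that $G_0\cup\Gamma_0$ and $G_0\cup\Gamma_1$ are at total variation distance $o(1)$. With high probability, all components of $\Gamma_0$ have $O(\ln n)$ nodes and $\Gamma_1$ contains a path on at least $n^{1-\delta}$ nodes.*

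*Proof.* Take $a=\lambda$, and fix $\varepsilon<1$ so close to 1 that $b>1$ and $\alpha>1-\delta$. Let $\Gamma_1$ be the attack of Theorem 2. Let $\Gamma_0\sim\mathcal G(n,\varepsilon/(n-a))$, which is subcritical and satisfies $G_0\cup\Gamma_0\sim\mathcal G(n,b/n)$. ∎

The other two rows of Table 1 are simpler, and the first follows directly from known results.

**Theorem 4.** *Fix $a$, $b$ and $\delta>0$.*

1. *If $b<1$, detection is impossible for $K\le(1-\delta)\ln n/\ln(1/b)$ and easy for $K\ge(1+\delta)\ln n/(b-1-\ln b)$.*
2. *If $\varepsilon>1$, detection is impossible for $K\le(\zeta-\delta)n$ and easy for $K\ge(\zeta+\delta)n$.*

We do not treat the boundaries $b=1$ and $\varepsilon=1$, and we do not determine the logarithmic factor in Theorem 2.

**Conventions for the proof of Theorem 2.** Put $\ell=\ln n$ and $\sigma=\ell/\ln(b/\varepsilon^2)$. Constants depend only on $b$ and $\varepsilon_0$, and $n$ is large. For some constant $\eta>0$,
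$$n\varepsilon^\sigma=\sqrt{nb^\sigma}=K_*\le n^{1-\eta},\qquad 1\le\sigma=O(\ell).\tag{1}$$
Paths are self-avoiding, and their length is their number of edges.

Identity (1) explains the exponent. A path on $K$ nodes has about $K$ subpaths of each length $s\ll K$. Cover traffic of average degree $\varepsilon$ has only about $n\varepsilon^s$ such paths to give up in exchange. The monitor can count the paths of length $s$ in $\Gamma$ with error about $\sqrt{nb^s}$. These last two quantities balance at $s=\sigma$.

## 4. Preliminary results

A multigraph is a vector $H=(H_e)$ of nonnegative integers indexed by the unordered pairs $e=\{i,j\}$ of $[n]$, loops included. We multiply finite signed measures on multigraphs by convolution. For probability measures, this means superimposing independent samples. The unit $1$ is the point mass at the empty multigraph, and the norm $|\mu|=\sum_H|\mu(H)|$ is submultiplicative. If $W$ is a probability measure, then $\exp(L(W-1))$ is the law of the superposition of $\mathrm{Poi}(L)$ independent samples from $W$.

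Let $Q_\lambda$ be the law under which the $H_e$ are independent Poisson variables, with mean $\lambda/n$ for non-loops and $\lambda/(2n)$ for loops. Then $Q_aQ_\varepsilon=Q_b$.

Introduce one variable $y_e$ for each pair $e$. For a real polynomial $f=\sum_Fc_F\prod_e y_e^{F_e}$, define
$$\|f\|^2=\sum_Fc_F^2\prod_eF_e!.$$
For a vector $g$ of polynomials, let $\|g\|^2=\sum_i\|g_i\|^2$. Let $X$ be the symmetric matrix with $X_{ij}=y_{\{i,j\}}$ for $i\ne j$ and $X_{ii}=\sqrt2\,y_{\{i,i\}}$.

The first lemma is the usual second moment bound, stated for signed measures.

**Lemma 5.** *For a finitely supported signed measure $\mu$, put*
$$\hat\mu=\sum_H\mu(H)\prod_{e=\{i,j\}}\left(1+\sqrt{n/b}\,X_{ij}\right)^{H_e}.$$
*The map $\mu\mapsto\hat\mu$ is linear and multiplicative, and $|Q_b\,\mu|\le\|\hat\mu\|$.*

The second lemma is used in both the lower and the upper bound.

**Lemma 6.** *Let $g$ be a vector of $n$ polynomials of degree at most $d$, and let $M$ be a real matrix with $n$ columns. Then*
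$$\|MXg\|^2\le\left(\|M\|_F^2+(2d+1)\|M\|_{\rm op}^2\right)\|g\|^2 .$$

## 5. Proof strategy for the attack

### 5.1 Reduction to multigraphs

Erasing loops and merging parallel edges turns superposition into union. It maps $Q_{\lambda'}$ to $\mathcal G(n,\lambda/n)$, where $\lambda'=-n\ln(1-\lambda/n)$. Replacing $a,b$ by $a',b'$ increases $b$ and $\varepsilon$ by factors $1+O(1/n)$. We make this replacement here and in Appendix B, keeping $\sigma$ and $K_*$ unchanged, and drop the primes.

Set $s=\lfloor\sigma\rfloor$ and $L=\lfloor K_*/\ell^3\rfloor$. By (1),
$$\theta:=\frac{L}{n\varepsilon^s}\le\ell^{-3},\qquad Lb^{-s/2}=O(\sqrt n/\ell^3),\qquad \gamma:=\frac{L(s+1)}n\le n^{-\eta}.\tag{2}$$
Let $W_k$ be the law of the walk with edges $V_0V_1,\dots,V_{k-1}V_k$, where the $V_i$ are independent and uniform on $[n]$.

### 5.2 Trading short paths for a long one

For each $1\le r\le s$, a path of length $s$ has exactly one more subpath of length $r$ than a path of length $s-1$ does. Shortening $L$ paths of length $s$ therefore makes room for one path of length $L$. The next lemma says that this exchange cannot be seen through the noise.

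**Lemma 7.** $\left|Q_b\,W_L\exp\big(L(W_{s-1}-W_s)\big)-Q_b\right|\to0$.

The exchange requires removing walks of length $s$, and the attackers cannot delete edges. They can, however, leave those walks out of their own cover traffic.

**Lemma 8.** *There is a probability measure $\tilde\nu$, which can be sampled in expected polynomial time, such that $\left|\tilde\nu-Q_\varepsilon\exp(-L(W_s-1))\right|\to0$.*

When $L\gg\sqrt n$ the long walk intersects itself, so we also need the following.

**Lemma 9.** *With high probability, a sample from $W_L$ contains a path on at least $L/\ell^4$ nodes.*

*Proof of Theorem 2, part 1.* Let $\Gamma$ be the superposition of three independent multigraphs: a sample from $\tilde\nu$, a $\mathrm{Poi}(L)$ number of samples from $W_{s-1}$, and one sample from $W_L$. By Lemma 9 it contains the required path with high probability. After adding the ordinary traffic, the law is
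$$Q_a\,\tilde\nu\,\exp(L(W_{s-1}-1))\,W_L .$$
All four factors are probability measures. By Lemma 8, the product is within $o(1)$ of $Q_bW_L\exp(L(W_{s-1}-W_s))$. By Lemma 7, it is therefore within $o(1)$ of $Q_b$.

In particular, the total number of edges is $bn/2+O_{\mathbb P}(\sqrt n)$, of which $an/2+O_{\mathbb P}(\sqrt n)$ are ordinary. So $\Gamma$ has at most $\varepsilon n$ edges with high probability. ∎

## 6. Proof strategy for detection

We return to simple graphs and the original $a,b$. Set $s=\lceil\sigma\rceil$ and $\Delta=K_*\ell^4$. By (1),
$$n\varepsilon^s\le K_*,\qquad nb^s\le bK_*^2,\qquad b^s\le bK_*n^{-\eta}\le bn^{1-2\eta}.\tag{3}$$

### 6.1 Tame graphs

From now on paths are oriented. For a graph $H$, let $P_u^H$ be the matrix whose $(v,w)$ entry counts the paths of length $u$ from $v$ to $w$, with $P_0^H=I$. Let $N_u(H)$ be the sum of its entries. Call $H$ **tame** if both of the following hold.

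- **(T1)** For $0\le u\le s$, every row sum of $P^H_u$ is at most $b^u\ell^2$.
- **(T2)** We have $\sum b^{-(|\pi|+|\pi'|)/2}\le n/\ell$, where the sum is over ordered pairs of distinct paths $\pi,\pi'$ of length at most $s$ with the same start and the same end.

Subgraphs of tame graphs are tame. Tameness can be checked in polynomial time, by listing paths in order of length and stopping as soon as (T1) fails.

**Lemma 10.** *With high probability $\mathcal G(n,b/n)$ is tame. With high probability $\Gamma\sim\mathcal G(n,\varepsilon/(n-a))$ satisfies $N_u(\Gamma)\le n\varepsilon^u+\Delta/2$ for all $u\le s$.*

By monotonicity, both statements hold uniformly over smaller edge probabilities.

### 6.2 Counting the paths of the attack

Put $Y_e=(\mathbb 1_{e\in G}-a/n)/(1-a/n)$. For $1\le t\le s$, define
$$S_t=\sum_{\pi}\omega(\pi)\prod_{e\in\pi}Y_e,$$
where $\pi$ ranges over the paths of length $t$ in the complete graph.

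The weights $\omega$ serve only to make $S_t$ computable. Draw $\lceil n^3e^{2(s+1)}\rceil$ independent uniform colourings of $[n]$ with $t+1$ colours. Let $\omega(\pi)$ be the fraction of them in which the nodes of $\pi$ get distinct colours, divided by its mean $(t+1)!/(t+1)^{t+1}\ge e^{-(t+1)}$. For each colouring, the sum over such paths is computed by dynamic programming over the last node and the set of colours used. Since $s=O(\ell)$, this takes polynomial time.

Hoeffding's inequality gives $\mathbb P(|\omega(\pi)-1|>1/n)\le2e^{-2n}$. So with high probability all weights are within $1/n$ of 1, and we fix such weights.

**Lemma 11.** *Let $1\le t\le s$. Let $\Gamma$ be a fixed tame graph with $N_u(\Gamma)\le n\varepsilon^u+2\Delta$ for all $u<t$. If $G$ is the union of $\Gamma$ and $\mathcal G(n,a/n)$, then*
$$|\mathbb ES_t-N_t(\Gamma)|\le K_*,\qquad \operatorname{Var}S_t=O(K_*^2\ell^6).$$

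*Proof of Theorem 2, part 2.* The test decides $H_1$ if $G$ is not tame, or if $S_t>n\varepsilon^t+\Delta$ for some $1\le t\le s$.

Write $\mathcal G(n,\lambda/n)$ as the union of independent graphs $\mathcal G(n,a/n)$ and $\mathcal G(n,(\lambda-a)/(n-a))$, and count the second as part of $\Gamma$. Under both hypotheses, $G$ is then the union of $\mathcal G(n,a/n)$ and an independent graph $\Gamma$. We condition on $\Gamma$.

Under $H_0$, Lemma 10 shows that with high probability $G$ and $\Gamma$ are tame and $N_u(\Gamma)\le n\varepsilon^u+\Delta/2$ for all $u\le s$. For such $\Gamma$, Lemma 11 and Chebyshev's inequality show that each $S_t$ exceeds its threshold with probability $O(\ell^{-2})$. There are $O(\ell)$ values of $t$, so the error probability is $o(1)$.

Under $H_1$, if $\Gamma$ is not tame then neither is $G$. Suppose that $\Gamma$ is tame. Its balls of radius $s$ have $O(b^s\ell^2)$ nodes, which is less than $K$ by (3). Every node of its large component therefore starts a path of length $s$, so
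$$N_s(\Gamma)\ge K>n\varepsilon^s+2\Delta .$$
Let $t$ be the least index with $N_t(\Gamma)>n\varepsilon^t+2\Delta$. Then $1\le t\le s$, and Lemma 11 applies. Hence $S_t>n\varepsilon^t+\Delta$ with probability $1-O(\ell^{-2})$. ∎

## Appendix A. Proofs of the preliminary results

### A.1 Proof of Lemma 5

Linearity and multiplicativity are immediate. Let $m_e$ be the mean of coordinate $e$ under $Q_b$, so that $\sqrt{n/b}\,X_{ij}=y_e/\sqrt{m_e}$ for $e=\{i,j\}$.

If $\mu$ is the point mass at $H$, the density of $Q_b\mu$ with respect to $Q_b$ at a multigraph $N$ is $\prod_e(N_e)_{H_e}/m_e^{H_e}$, where $(x)_h$ is the falling factorial. For $N\sim\mathrm{Poi}(m)$,
$$\mathbb E\,\frac{(N)_h(N)_{h'}}{m^{h+h'}}=\sum_j\binom hj\binom{h'}j\frac{j!}{m^j}=\left\langle(1+y/\sqrt m)^h,(1+y/\sqrt m)^{h'}\right\rangle .$$
By independence and bilinearity, the density of $Q_b\mu$ has $L^2(Q_b)$ norm $\|\hat\mu\|$ for every finitely supported $\mu$. Its $L^1$ norm is $|Q_b\mu|$. ∎

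### A.2 Proof of Lemma 6

The adjoint of multiplication by $y_e$ is $\partial/\partial y_e$. Let $\partial_{ij}$ be the adjoint of multiplication by $X_{ij}$. Then
$$\partial_{ij}X_{kl}-X_{kl}\partial_{ij}=\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk},\qquad \sum_{k,l}\|\partial_{kl}f\|^2\le2d\|f\|^2\quad\text{if }\deg f\le d.$$
With $A=M^{\mathsf T}M$, the first relation gives
$$\|MXg\|^2=\operatorname{tr}(A)\|g\|^2+\sum_{j,l}A_{lj}\langle g_j,g_l\rangle+\sum_{j,l}\sum_{i,k}A_{ik}\langle\partial_{kl}g_j,\partial_{ij}g_l\rangle .$$
The second term is at most $\|A\|_{\rm op}\|g\|^2$. Put $h_{lj}=(\sum_k\|\partial_{kl}g_j\|^2)^{1/2}$. The third term is at most
$$\|A\|_{\rm op}\sum_{j,l}h_{lj}h_{jl}\le\|A\|_{\rm op}\sum_{j,l}h_{lj}^2\le2d\,\|A\|_{\rm op}\|g\|^2.\qquad∎$$

## Appendix B. Detailed proofs for the attack

### B.1 Proof of Lemma 7

**Truncation.** Let
$$\mu=W_L\sum_{i\le10L}\frac{(L(W_{s-1}-W_s))^i}{i!}.$$
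We have $|W_{s-1}-W_s|\le2$ and
$$\sum_{i>10L}(2L)^i/i!\le e^{-L}.\tag{4}$$
By Lemma 5, it suffices to prove that $\|\hat\mu-1\|\to0$.

**Reduction to walk polynomials.** Let $u=n^{-1/2}(1,\dots,1)^{\mathsf T}$. For $k\ge1$, put
$$w_k=\mathbb E\prod_{i=1}^k\sqrt{n/b}\,X_{V_{i-1}V_i}=(nb)^{-k/2}\,u^{\mathsf T}X^ku .$$
Suppose that $\deg f+k\le d$. Start from the vector $uf$ and apply Lemma 6, first $k-1$ times with $M=I$ and then once with $M=u^{\mathsf T}$. This gives $\|w_kf\|^2\le(nb)^{-k}(n+2d)^{k-1}\,2d\,\|f\|^2$. Set $D=11Ls$ and $\rho_0=\sqrt{(1+2D/n)/b}$. It follows that
$$\|w_{k_1}\cdots w_{k_j}\|\le\rho_0^{\,d}\,(2d/n)^{j/2}\qquad\text{if }d=k_1+\dots+k_j\le D.\tag{5}$$

Let $\varphi_k=\widehat{W_k}=\mathbb E\prod_{i=1}^k(1+\sqrt{n/b}\,X_{V_{i-1}V_i})$, with $\varphi_0=\varphi_{-1}=1$. Expand the product and group the terms by the length $r$ of their initial run of $X$-factors. This gives
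$$\varphi_k=\varphi_{k-1}+\sum_{r=1}^kw_r\,\varphi_{k-r-1}.\tag{6}$$
Now regard the $w_r$ as formal variables, and define the $\varphi_k$ by (6). Then $\hat\mu$ is obtained by substitution in
$$\Phi(w_1,\dots,w_L)=\varphi_L\sum_{i\le10L}\frac{(L(\varphi_{s-1}-\varphi_s))^i}{i!}.$$
This polynomial has constant term 1, and each of its monomials $w_{k_1}\cdots w_{k_j}$ satisfies $\sum k_i\le D$.

**Size of $\Phi$ on a polydisc.** Let $\rho=\rho_0e^{2/\ell}$. By (2), $\rho$ is bounded away from 1 and $\rho^s=O(b^{-s/2})$. Let $t\le n^{-\eta/3}$, and give the variables complex values with $|w_r|\le t\rho^r$. We claim that, uniformly in $0\le k\le L$,
$$\varphi_k/\varphi_{k-1}=1+\sum_{r\le k}w_r+O(t^2).\tag{7}$$

Put $c_1=2/(1-\rho)$, and assume inductively that all earlier ratios are within $c_1t$ of 1. Then $|\varphi_{k-r-1}/\varphi_{k-1}-1|\le(1-c_1t)^{-r}-1$. By (6), the error in (7) is at most
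$$t\sum_{r\ge1}\rho^r\left((1-c_1t)^{-r}-1\right)=O(t^2).$$
The new ratio is again within $c_1t$ of 1, which proves the claim.

Write $\Sigma=\sum_{r\le L}w_r$. Since $st\to0$, (7) yields
$$\varphi_L=\exp\left(L\Sigma+O(t+Lt^2)\right),\qquad \varphi_s-\varphi_{s-1}=\Sigma+O(t\rho^s+st^2).$$
The terms $L\Sigma$ cancel in $\varphi_L\exp(L(\varphi_{s-1}-\varphi_s))$. Also $|\varphi_L|\le e^L$ and $|\varphi_s-\varphi_{s-1}|\le2$, so by (4) the truncation changes this value by at most 1. Thus
$$|\Phi|\le1+\exp\left(O(t+Lt\rho^s+Lst^2)\right).\tag{8}$$

**Summation.** For $1\le j\le D$, take $t_j=\ell^2\sqrt{j/n}$. By (2),
$$t_j\le n^{-\eta/3},\qquad Lt_j\rho^s=O(\sqrt j),\qquad Lst_j^2\le j.$$
So for $t=t_j$, the right side of (8) is at most $C^j$ for a constant $C$. By Cauchy's estimate, the coefficient of $w_{k_1}\cdots w_{k_j}$ in $\Phi$ has modulus at most $C^jt_j^{-j}\rho^{-d}$, where $d=\sum k_i$.

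Combine this with (5), and use $d^{j/2}e^{-d/\ell}\le(j\ell/2)^{j/2}$ and $\sum_{k\ge1}e^{-k/\ell}\le\ell$. The monomials with $j$ factors contribute to $\|\hat\mu-1\|$ at most
$$C^jt_j^{-j}\sum_{k_1,\dots,k_j\ge1}e^{-2d/\ell}(2d/n)^{j/2}\le C^jt_j^{-j}(j\ell/n)^{j/2}\ell^j=(C/\sqrt\ell)^j .$$
Summing over $j\ge1$ gives $\|\hat\mu-1\|=O(\ell^{-1/2})$. ∎

### B.2 Proof of Lemma 8

**A formula for the density.** For $U\subseteq[n]$, let $Q^U$ be the law of the restriction to $U$ of a sample from $Q_\varepsilon$. Let $W^U$ be the part of $W_s$ carried by walks inside $U$. Its mass is $m_U=(|U|/n)^{s+1}$. Define
$$\nu_U^\pm=Q^U\exp\left(\pm L(W^U-m_U)\right).$$
Both measures have total mass 1, and $\nu^+_U$ is a probability measure. We must approximate $\nu^-_{[n]}$.

An *$s$-trail* in a multigraph is an oriented walk along $s$ distinct edges. Parallel edges are distinguished, and a loop has two orientations. Let
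$$Z_x(H)=\sum_{\mathcal F}x^{|\mathcal F|},$$
where $\mathcal F$ ranges over the sets of pairwise edge-disjoint $s$-trails in $H$. This function is multiplicative over the components of $H$.

Sum the point-mass densities of Section A.1 over the node sequences of $j$ walks. Each choice has probability $n^{-j(s+1)}$, and each edge contributes a factor $n/\varepsilon$, doubled for a loop. Hence the density of $Q^U(W^U)^j$ with respect to $Q^U$ is $(n\varepsilon^s)^{-j}$ times the number of ordered $j$-tuples of edge-disjoint $s$-trails. Therefore
$$\nu^\pm_U(H)=Q^U(H)\,e^{\mp Lm_U}Z_{\pm\theta}(H).$$

Let $v=\min U$. For a connected multigraph $C$ with node set $S$, where $v\in S\subseteq U$, let $q_U(C)$ be the $Q^U$-probability that $C$ is the component of $v$. For every multigraph $H'$ on $U\setminus S$,
$$\nu_U^\pm(C\sqcup H')=c_U^\pm(C)\,\nu^\pm_{U\setminus S}(H'),\qquad c^\pm_U(C)=q_U(C)\,Z_{\pm\theta}(C)\,e^{\mp\kappa},\tag{9}$$
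where $\kappa=L(m_U-m_{U\setminus S})\in[0,\gamma|S|]$. Summing (9) shows that $\sum_Cc_U^\pm(C)=1$, and that $c_U^+$ is the law of the component of $v$ under $\nu_U^+$. Moreover,
$$|c_U^-(C)|\le e^{2\gamma|S|}c_U^+(C).\tag{10}$$

**Bad components have small weight.** Let $R=\lceil C_0\ell\rceil$, with $C_0$ a large constant. Call $C$ *good* if it has at most $R$ nodes and no more edges than nodes, and *bad* otherwise. We claim that
$$\beta:=\max_U\sum_{C\text{ bad}}|c_U^-(C)|=O(R^4/n^2).\tag{11}$$
By (10), it suffices to bound $\mathbb E[e^{2\gamma|S|}\mathbb 1_{C\text{ bad}}]$ for the component of $v$ under $\nu_U^+$. This variable is increasing in the multigraph, so we may take $U=[n]$. The multigraph is then a Poisson collection of uniform walks: walks of length 1 at total rate $\varepsilon n/2$, and walks of length $s$ at total rate $L$.

Explore the component one node at a time. When processing a node, generate, for each type of walk and each position, the walks that have this node at that position. Their other entries are independent and uniform. Discard a walk if it contains a previously processed node, or contains the current node at an earlier position. This reveals each walk of the component exactly once.

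The numbers $\xi_1,\xi_2,\dots$ of entries generated at successive steps are independent, with law $\mathrm{Poi}(\varepsilon)+s\,\mathrm{Poi}(\gamma)$. Recall that $\varepsilon$ is bounded away from 1, $s=O(\ell)$ and $\gamma\le n^{-\eta}$. So there are constants $x,c>0$ with
$$\ln\mathbb Ee^{x\xi_1}=\varepsilon(e^x-1)+\gamma(e^{xs}-1)\le x-c .$$
Consequently $\mathbb P(|S|>k)\le\mathbb P(\xi_1+\dots+\xi_k\ge k)\le e^{-ck}$.

If $\xi_1+\dots+\xi_R<R$, the exploration ends after generating fewer than $R$ entries. Each retained walk adds as many edges as generated entries. In this case $C$ can be bad only if two of the first $R$ entries each repeat $v$ or an earlier entry, which has probability at most $R^4/n^2$. The expectation is thus at most
$$e^{2\gamma R}\left(e^{-cR}+R^4/n^2\right)+\sum_{k\ge R}e^{2\gamma(k+1)-ck}.$$
Taking $C_0=3/c$ proves (11).

**The sampler.** A good $C$ has at most one cycle. It therefore has at most four trails with any given start and end, and at most $4R^2$ $s$-trails in all. By (2),
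$$|Z_{-\theta}(C)-1|\le e^{4\theta R^2}-1=o(1).$$
So $r_U(C):=Z_{-\theta}(C)e^\kappa$ lies in $[1/2,2]$ for good $C$.

Start with $U=[n]$ and draw $C$ from $q_U$. If it is good, accept it with probability $r_U(C)/2$. Repeat until a component is accepted, remove its nodes from $U$, and continue until $U$ is empty.

By (11), each trial succeeds with probability at least $(1-\beta)/2$. The value $Z_{-\theta}(C)$ is computed by dynamic programming over the at most $2^R=n^{O(1)}$ edge subsets of $C$. The expected running time is therefore polynomial.

Let $\tilde\nu_U$ be the law of the output when the sampler starts from $U$. The law $\tilde c_U$ of the first accepted component is the normalized restriction of $c_U^-$ to good components. Hence
$$\sum_C|c_U^-(C)-\tilde c_U(C)|\le2\beta,\qquad\sum_C|c_U^-(C)|\le1+2\beta .$$
Put $e_m=\max_{|U|\le m}|\nu_U^--\tilde\nu_U|$. By (9), $e_m\le(1+2\beta)e_{m-1}+2\beta$, and $e_0=0$. Thus $e_n\le(1+2\beta)^n-1=o(1)$, and $\tilde\nu=\tilde\nu_{[n]}$ has the required properties. ∎

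### B.3 Proof of Lemma 9

If $L\le\sqrt n\,\ell^3$, the first $\lceil L/\ell^4\rceil=o(\sqrt n)$ entries of the walk are distinct with high probability, and we are done.

Otherwise, put $h=\lceil n\ell^2/L\rceil$. Then $h^2=o(n)$, $h=O(L/\ell^4)$ and $hL/n=\Theta(\ell^2)$. Cut the walk into $m=\lfloor L/(3h)\rfloor$ disjoint blocks of $3h$ entries, and note that $m\to\infty$. Call the first $h$ entries of a block its *head*.

We grow a path in $N=\lceil L/(h\ell^4)\rceil$ rounds. Start with the first $2h$ entries of the first block, which are distinct with high probability, and declare that block used. In each round, the *target* is the set of the last $h$ nodes of the current path. Reveal all unused blocks whose head meets the target, and declare them used.

Such a block *succeeds* if the $2h$ entries after its first visit to the target are distinct and avoid the current path and all targets so far. If some block succeeds, cut the path at the visited node and append these $2h$ entries. This lengthens the path by at least $h$. If no block succeeds, stop.

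At all times, the path and the targets contain $O(Nh)=O(L/\ell^4)$ nodes. Given the past, the entries of unused blocks are independent. Head entries are uniform outside the earlier targets, and the other entries are uniform on $[n]$. So each unused block meets the current target with probability $(1+o(1))h^2/n$. Given that it does, it fails with probability $O((h^2+hL/\ell^4)/n)=o(1)$.

While at least $m/2$ blocks are unused, a round therefore fails with probability at most $\exp(-mh^2/(4n))=e^{-\Omega(\ell^2)}$. The expected number of blocks ever used is at most $1+2Nmh^2/n=1+O(m/\ell^2)=o(m)$. With high probability all $N$ rounds succeed, giving a path on at least $Nh\ge L/\ell^4$ nodes. ∎

## Appendix C. Detailed proofs for detection

### C.1 Proof of Lemma 10

The *cycle rank* of a connected graph is its number of edges, minus its number of nodes, plus one. Fix a spanning tree in a graph of cycle rank $c$. A path is determined by its endpoints and by which of the $c$ remaining edges it uses. In particular, at most $2^c$ paths join two given nodes.

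**A counting bound.** Fix $k$, and consider $k$-tuples of paths with lengths $u_1,\dots,u_k\le s$ whose union is connected and has cycle rank $c$. The union has at most $m=k(s+1)$ nodes and at most $2k$ leaves. A spanning tree of it has at most $2k+2c$ leaves. It can thus be built by attaching at most $2k+2c$ paths, each specified by an attachment point and a length. Up to relabelling, the number of such tuples is therefore at most
$$m^{4k+4c}\cdot m^{2c}\cdot(m^22^c)^k .$$

A shape with $e$ edges has at most $n^{1-c}(np)^e$ expected copies in $\mathcal G(n,p)$. Summing a geometric series, for fixed $k$ and $c$ the expected number of tuples with cycle rank at least $c$ is at most
$$(2s)^{O(1)}\,n^{1-c}\max(1,np)^{u_1+\dots+u_k}.\tag{12}$$

**Condition (T2).** The union of two distinct paths with the same endpoints has cycle rank at least 1. By (12) and (3), the expected sum in (T2) is at most $\ell^{O(1)}b^s=o(n/\ell)$. Markov's inequality applies.

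**Condition (T1).** Fix an integer $k>1/\eta$. By (12) and (3), the expected number of $k$-tuples of paths of length at most $s$, with common endpoints and cycle rank at least $k-1$, is at most $\ell^{O(1)}n^{2-k}b^{ks}=o(1)$. Assume that there are none.

Given $v$ and $w$, choose paths of length at most $s$ from $v$ to $w$ one at a time, each containing an edge not yet used. Each path after the first raises the cycle rank, so the process stops with fewer than $k$ paths. Their union contains all such paths. It has cycle rank less than $k-1$, since tuples may repeat a path. So at most $2^k$ paths of length at most $s$ join $v$ to $w$.

By [BLM15, Lemma 29], for fixed $b>1$ there is a constant $C$ such that with high probability, for all $v$ and $u\ge0$, at most $Cb^u\ell$ nodes of $\mathcal G(n,b/n)$ lie at distance $u$ from $v$. Every row sum of $P_u$ is then $O(b^u\ell)$, which gives (T1).

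**Path counts.** For $p=\varepsilon/(n-a)$, we have $\mathbb EN_u\le n(np)^u=n\varepsilon^u+O(1)$. The variance of $N_u$ is at most the expected number of ordered pairs of paths of length $u$ that share an edge. By (12) and (3), this is at most
$$n(2s)^{O(1)}=O(nb^s)=O(K_*^2).$$
Chebyshev's inequality and a union bound over $u\le s$ finish the proof. ∎

### C.2 Proof of Lemma 11

We have $Y_e=1$ for $e\in\Gamma$. The other $Y_e$ are independent and centred, with variance $p=a/(n-a)$. By (T1) and (3),
$$|\mathbb ES_t-N_t(\Gamma)|\le N_t(\Gamma)/n\le b^s\ell^2\le K_* .$$
For an edge set $F$, let $n_F$ be the number of paths of length $t$ whose set of edges outside $\Gamma$ is $F$. By orthogonality,
$$\operatorname{Var}S_t\le4\sum_{F\ne\emptyset}p^{|F|}n_F^2 .$$

Let $\mathbf 1$ be the all-ones vector, and put
$$B=\sum_{u<t}b^{-u/2}P_u^\Gamma,\qquad f_j=\mathbf 1^{\mathsf T}B(XB)^j\mathbf 1 .$$
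The matrix $B$ is symmetric, and all coefficients of $f_j$ are nonnegative. If $|F|=j\ge1$, a path counted by $n_F$ consists of $j+1$ possibly trivial paths of $\Gamma$, of total length $t-j$, joined by the edges of $F$. So the coefficient of $\prod_{e\in F}y_e$ in $f_j$ is at least $b^{-(t-j)/2}n_F$. Consequently
$$\operatorname{Var}S_t\le4b^t\sum_{j=1}^t(p/b)^j\|f_j\|^2 .\tag{13}$$

Start from the vector $B\mathbf 1$ and apply Lemma 6, first $j-1$ times with $M=B$ and then once with $M=\mathbf 1^{\mathsf T}B$. We obtain
$$\|f_j\|^2\le2j\,\|B\mathbf 1\|^4\left(\|B\|_F^2+2s\|B\|_{\rm op}^2\right)^{j-1}.\tag{14}$$

It remains to bound the three norms. By (T1), the row sums of $B$, and hence $\|B\|_{\rm op}$, are $O(b^{s/2}\ell^2)$. By (3), this gives $2s\|B\|_{\rm op}^2=o(n/\ell)$. By (T2) and the assumption on the $N_u(\Gamma)$,
$$\|B\|_F^2\le\sum_{u<t}b^{-u}N_u(\Gamma)+\frac n\ell\le\frac n{1-\varepsilon/b}+O(\Delta)+\frac n\ell=\frac{nb}a\left(1+O(1/\ell)\right).$$
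Therefore
$$(p/b)\left(\|B\|_F^2+2s\|B\|_{\rm op}^2\right)\le1+O(1/\ell),$$
and the powers of this quantity up to $s$ are bounded. Finally, (T1) gives $\|P^\Gamma_u\mathbf 1\|^2\le b^u\ell^2N_u(\Gamma)$, so
$$\|B\mathbf 1\|\le\ell\sum_{u<t}\sqrt{n\varepsilon^u+2\Delta}=O(\ell\sqrt n).$$

Substituting into (13) and (14),
$$\operatorname{Var}S_t=O\left(b^s\,p\,s^2\ell^4n^2\right)=O(nb^s\ell^6)=O(K_*^2\ell^6).\qquad∎$$

### C.3 Proof of Theorem 4

**Part 1.** By [MST19], for $b<1$ a uniformly placed path on at most $(1-\delta)\ln n/\ln(1/b)$ nodes changes $\mathcal G(n,b/n)$ by $o(1)$ in total variation. This gives the lower bound. By [ER60], the largest component of $\mathcal G(n,b/n)$ has $(1+o(1))\ln n/(b-1-\ln b)$ nodes with high probability. For the upper bound, it therefore suffices to test whether $G$ has a component with at least $K$ nodes.

**Part 2.** Take $\Gamma\sim\mathcal G(n,\varepsilon/(n-a))$. With high probability it has a component of $(\zeta+o(1))n$ nodes [ER60], and its union with $\mathcal G(n,a/n)$ has law exactly $\mathcal G(n,b/n)$. This gives the lower bound.

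For the upper bound, we extend the small-component test of [MST19]. As in Section 6, write $G$ as the union of $\mathcal G(n,a/n)$ and an independent graph $\Gamma$, and condition on $\Gamma$. Let $g_k(H)$ be the fraction of nodes of $H$ that lie in components with exactly $k$ nodes.

Fix $k$. A component of $G$ with $k$ nodes is a union of $r$ components of $\Gamma$, with sizes $k_1+\dots+k_r=k$. No random edge leaves such a union with probability $e^{-ak}+O(1/n)$. Independently, by the weighted Cayley formula, its parts are joined together with probability
$$(a/n)^{r-1}\left(k_1\cdots k_r\,k^{r-2}+O(1/n)\right).$$
There are $\prod_i(ng_{k_i}(\Gamma)/k_i)+O(n^{r-1})$ ordered choices of the parts. Thus, uniformly in $\Gamma$,
$$\mathbb E\,g_k(G)=e^{-ak}\sum_{r=1}^k\frac{(ak)^{r-1}}{r!}\sum_{k_1+\dots+k_r=k}\ \prod_{i=1}^rg_{k_i}(\Gamma)+O(1/n).$$

One edge changes $g_k(G)$ by at most $2k/n$, so the Efron–Stein inequality gives $\operatorname{Var}g_k(G)=O(1/n)$. The term $r=1$ is $e^{-ak}g_k(\Gamma)$, and the other terms involve only smaller sizes. Inverting this triangular system gives polynomials $\hat g_k$ in $g_1(G),\dots,g_k(G)$ such that $\hat g_k-g_k(\Gamma)\to0$ in probability, uniformly in $\Gamma$.

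Choose $m$ so that a $\mathrm{Poi}(\varepsilon)$ Galton–Watson tree has at most $m$ nodes with probability greater than $1-\zeta-\delta/3$. Under $H_0$, the graph $\Gamma$ is stochastically contained in $\mathcal G(n,\varepsilon/(n-a))$, so $\sum_{k\le m}g_k(\Gamma)\ge1-\zeta-\delta/3$ with high probability. Under $H_1$ with $K\ge(\zeta+\delta)n$, this sum is at most $1-\zeta-\delta$. The test that decides $H_1$ when $\sum_{k\le m}\hat g_k<1-\zeta-\delta/2$ therefore has vanishing error under both hypotheses. ∎
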